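# Polynomial Time Decidability of the Marked Post Correspondence Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A morphism is *marked* if the images of the symbols are nonempty and begin with distinct symbols. A pair of marked morphisms is the same thing as a strict prefix deterministic finite state transducer (SPDFST for short) with one state. We show that the Post correspondence problem for marked morphisms is decidable in polynomial time, with the alphabets being part of the input. This answers a question of Halava, Hirvensalo and de Wolf. The algorithm finds all minimal solutions in compressed form. It also yields, in polynomial time and in compressed form, the equalizer of two immersions of free groups, and the intersection of two transducers in each of which distinct labels differ in both first symbols. For arbitrary SPDFST's, emptiness of the intersection is undecidable.

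## 1 Introduction

Yokomori [10] proved that strictly deterministic automata are polynomial time identifiable in the limit from positive data. Wakatsuki and Tomita [9] extended this result to SPDFST's, in which the transitions leaving a state are distinguished by their first input symbols and also by their first output symbols. A basic question about two such hypotheses is which positive examples they share. Already for one state, this question contains the *marked Post correspondence problem* (*marked PCP* for short): given marked morphisms $g$ and $h$, is there a nonempty string $w$ with $g(w)=h(w)$?

Marked instances are the core of the proof by Ehrenfeucht, Karhumäki and Rozenberg [2] that the PCP with two pairs of strings is decidable. Halava and Holub [6] later solved the case of two pairs in polynomial time. For any number of pairs, Halava, Hirvensalo and de Wolf [4][5] proved that the marked PCP is decidable, and that it becomes undecidable if the images need only differ within their first two symbols. Their procedure repeatedly replaces an instance by an equivalent one and relies on the eventual repetition of an instance. This gives polynomial space and exponential time, and they asked whether polynomial time is possible. Ciobanu and Logan [1] carried the method over to immersions of free groups, again with an exponential bound. To our knowledge, these bounds have not been improved.

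We prove that the marked PCP is decidable in polynomial time. The replacement step is that of [2][5]. What is new is that, for an instance with $n$ pairs and total length $\ell$, every minimal solution shrinks to a single symbol within $O(n^4\log \ell)$ steps, so no repetition has to be awaited. The proof follows the *last* symbol of a solution through the steps. The string represented by this symbol acquires an exponentially large period. By the critical factorization theorem, the symbol can then occur only a few times in certain iterated images, and this forces the set of symbols used after the first position of the solution to shrink.

We then apply the result to immersions and to a class of transducers that contains all one-state SPDFST's. Finally, we show that the application cannot be extended to all SPDFST's.

## 2 Basic Definitions and Notation

Alphabets are finite, and $\varepsilon$ is the empty string. For a string $w$, we write $|w|$ for its length, $|w|_b$ for the number of occurrences of a symbol $b$ in it, and $\mathrm{alph}(w)$ for the set of its symbols. If $w\ne\varepsilon$, then $\mathrm{first}(w)$ is its first symbol. An occurrence at any other position is *non-initial*. Two strings are *prefix comparable* if one is a prefix of the other, and *suffix comparable* if one is a suffix of the other.

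An integer $p\ge1$ is a *period* of $w$ if any two positions of $w$ at distance $p$ carry the same symbol. The least period is denoted by $\mathrm{per}(w)$. We use two classical results.

**Fine–Wilf theorem** [3]. *A string of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$.*

**Critical factorization theorem** (Césari and Vincent, Duval; see [7, Chap. 8]). *Every string $y$ with $|y|\ge2$ has a factorization $y=ff'$ into nonempty strings such that every nonempty string which is suffix comparable with $f$ and prefix comparable with $f'$ has length at least $\mathrm{per}(y)$.*

A *straight-line program* (*SLP* for short) describes a string by a list of variables, each defined as a concatenation of symbols and earlier variables. This is the compressed form used throughout.

## 3 Marked Morphisms and Their Blocks

**Definition 1.** A morphism $g:A^*\to C^*$ is *marked* if the strings $g(a)$, $a\in A$, are nonempty and have pairwise distinct first symbols. A *solution* of a pair of morphisms $g,h:A^*\to C^*$ is a string $w\in A^+$ with $g(w)=h(w)$. It is *minimal* if it is not a concatenation of two solutions.

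Compositions of marked morphisms are marked. Every solution is a concatenation of minimal ones. If $x$ is a nonempty proper prefix or suffix of a minimal solution $w$, then
$$|g(x)|\ne|h(x)|, \tag{1}$$
since otherwise both $x$ and the rest of $w$ would be solutions.

**Definition 2.** Let $g:A^*\to C^*$ and $h:B^*\to C^*$ be marked. A *block* of $(g,h)$ is a pair $(u,v)\in A^+\times B^+$ with $g(u)=h(v)$ such that prefixes $u_0$ of $u$ and $v_0$ of $v$ satisfy $g(u_0)=h(v_0)$ only if $(u_0,v_0)$ is $(\varepsilon,\varepsilon)$ or $(u,v)$.

The next two lemmas are essentially from [5]. We include their proofs.

**Lemma 1.** *Let $g$ and $h$ be as in Definition 2.*

1. *If $g(u)$ is a prefix of $g(u')$, then $u$ is a prefix of $u'$.*
2. *If $xg(u)=yh(v)$ and $xg(u')=yh(v')$, then $xg(u_0)=yh(v_0)$ for some common prefix $u_0$ of $u,u'$ and some common prefix $v_0$ of $v,v'$.*
3. *Every pair $(u,v)$ with $g(u)=h(v)$ is a componentwise concatenation of blocks. Distinct blocks $(u,v),(u',v')$ satisfy $\mathrm{first}(u)\ne\mathrm{first}(u')$ and $\mathrm{first}(v)\ne\mathrm{first}(v')$.*

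*Proof.* Part 1 follows by induction on $|u|$.

For part 2, start with $u_0=v_0=\varepsilon$. As long as $xg(u_0)\ne yh(v_0)$, one of these strings is a proper prefix of the other. Suppose that $yh(v_0)$ begins with $xg(u_0)e$, where $e\in C$. Then both $u$ and $u'$ continue after $u_0$ with the unique symbol whose image begins with $e$, and we append this symbol to $u_0$. The other case is symmetric. The process stops because $u$ and $v$ are finite.

For part 3, cut $(u,v)$ at all pairs of prefixes with equal images. The pieces are blocks. If two blocks begin with the same symbol in one component, then they do so in both, say with $a$ and $b$. Part 2 with $x=g(a)$ and $y=h(b)$ shows that the blocks are equal. ∎

Let $s(g)$ be the number of distinct strings that are nonempty proper suffixes of images $g(a)$. Clearly $|g(a)|\le s(g)+1$.

**Lemma 2.** *The second components of the blocks of $(g,h)$ have altogether at most $s(g)$ distinct nonempty proper suffixes. The first components have at most $s(h)$.*

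*Proof.* Let $(u,v_1v_2)$ be a block with $v_1,v_2\ne\varepsilon$. Then $h(v_1)$ ends strictly inside the image of a symbol of $u$. Hence $u=u_1au_2$ and $xg(u_2)=h(v_2)$ for a nonempty proper suffix $x$ of $g(a)$.

Suppose that a suffix $v_2'$, of the same or another block, gives the same $x$. Lemma 1(2) with $y=\varepsilon$ yields common prefixes $u_0,v_0$ with $xg(u_0)=h(v_0)$. Then $g(u_1au_0)=h(v_1v_0)$, so $v_0=v_2$ by the definition of a block. Likewise $v_0=v_2'$. Thus $x$ determines $v_2$. The second assertion is symmetric. ∎

The next lemma adapts the argument by which critical factorizations bound the number of disjoint interpretations of a string [7, Chap. 8]. Its bound does not depend on the lengths of the images.

**Lemma 3.** *Let $(u,v)$ be a block of marked morphisms $G:A^*\to C^*$ and $H:B^*\to C^*$. If $b\in A$ satisfies $\mathrm{per}(G(b))>|H(c)|$ for all $c\in B$, then $|u|_b\le|B|$.*

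*Proof.* Let $G(b)=ff'$ be a critical factorization. For an occurrence $u=u_1bu_2$, consider the symbol $c$ of $v$ whose image covers the first position of this copy of $f'$. That is, write $v=v_1cv_2$ and $H(c)=ee'$ with $e'\ne\varepsilon$, so that
$$G(u_1)f=H(v_1)e,\qquad f'G(u_2)=e'H(v_2).$$
It suffices to show that distinct occurrences of $b$ give distinct symbols $c$. Suppose that a second occurrence $u=\bar u_1b\bar u_2$ gives the same $c$, with $H(c)=\bar e\bar e'$.

If $e\ne\bar e$, we may assume that $\bar e=ez$ with $z\ne\varepsilon$. As a prefix of $e'$, the string $z$ is prefix comparable with $f'$. As a suffix of $\bar e$, it is suffix comparable with $f$. But $|z|<|H(c)|<\mathrm{per}(G(b))$, which is impossible.

Hence $e=\bar e$. Lemma 1(2) gives a common prefix $u_0$ of $u_2,\bar u_2$, and a common prefix $v_0$ of the corresponding suffixes of $v$, with $f'G(u_0)=e'H(v_0)$. Then $G(u_1bu_0)=H(v_1cv_0)$. Since $(u,v)$ is a block, $u_0=u_2$. Likewise $u_0=\bar u_2$, so the two occurrences coincide. ∎

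From now on, fix marked morphisms $g,h:\Sigma^*\to\Delta^*$, and put
$$n=|\Sigma|\ge1,\qquad \ell=\sum_{a\in\Sigma}\bigl(|g(a)|+|h(a)|\bigr)\ge2 .$$
Let $A_{-1}=\Delta$ and $A_0=\Sigma$. Given marked morphisms $g,h:A_k^*\to A_{k-1}^*$, let $A_{k+1}$ contain one new symbol $c$ for each of their blocks $(u,v)$, and define
$$h(c)=u,\qquad g(c)=v .$$
By Lemma 1(3), the new morphisms $g,h:A_{k+1}^*\to A_k^*$ are marked, so the construction continues. We regard the alphabets $A_k$ as disjoint and use the names $g,h$ on all of them. Thus $g^i$ and $h^i$ map $A_{k+i}^*$ to $A_k^*$.

**Lemma 4.** *The following hold for $k\ge0$, $m\ge-1$ and $i,j\ge1$.*

1. *$|A_k|\le n$, and $|g(a)|,|h(a)|\le\ell$ for all $a\in A_k$.*
2. *$gh=hg$ on $A_{k+1}^*$.*
3. *If $u\in A_{m+i}^*$, $v\in A_{m+j}^*$ and $g^i(u)=h^j(v)$, then $u=h^j(z)$ and $v=g^i(z)$ for some $z\in A_{m+i+j}^*$.*
4. *For $a\in A_{m+i+j}$, the pair $(h^j(a),g^i(a))$ is a block of $g^i:A_{m+i}^*\to A_m^*$ and $h^j:A_{m+j}^*\to A_m^*$.*
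5. *$g$ maps the minimal solutions in $A_{k+1}^+$ bijectively onto those in $A_k^+$.*

*Proof.* By Lemmas 1(3) and 2, none of $|A_k|$, $s(g)$, $s(h)$ increases with $k$. This gives part 1. Part 2 restates the equation $g(u)=h(v)$ for blocks.

We prove part 3 by induction on $i+j$. The case $i=j=1$ is Lemma 1(3). If $i\ge2$, the induction hypothesis applied to $g^{i-1}(g(u))=h^j(v)$ gives $z'$ with $g(u)=h^j(z')$ and $v=g^{i-1}(z')$. Applied to $g(u)=h^j(z')$, it gives $z$ with $u=h^j(z)$ and $z'=g(z)$, as required. The case $j\ge2$ is symmetric.

In part 4, the two images are equal by part 2. By part 3, a pair of prefixes with equal images has the form $(h^j(z),g^i(z))$. By Lemma 1(1), $z$ is a prefix of $a$, so $z=\varepsilon$ or $z=a$.

For part 5, let $w'\in A_{k+1}^+$ be a solution and $w=g(w')=h(w')$. Then $g(w)=gh(w')=hg(w')=h(w)$. Conversely, every solution $w\in A_k^+$ arises in this way, by part 3 with $u=v=w$. Since $g$ is injective, it is an isomorphism between the two semigroups of solutions, and so it preserves minimality in both directions. ∎

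These properties are symmetric in $g$ and $h$. Hence so are all the lemmas below.

## 4 Properties of Minimal Solutions

Fix a minimal solution $w_0\in\Sigma^+$. By Lemma 4(5), there are minimal solutions $w_k\in A_k^+$ with
$$w_k=g(w_{k+1})=h(w_{k+1})\qquad(k\ge0).$$
Their lengths do not increase with $k$. Let $z_k$ be the last symbol of $w_k$, and let $B_k$ be the set of symbols that have a non-initial occurrence in $w_k$. The map $a\mapsto\mathrm{first}(h(a))$ sends $B_{k+1}$ injectively into $B_k$. Hence $|B_k|$ does not increase, and $B_k=\emptyset$ iff $|w_k|=1$.

We first show that, while $|B_k|$ stays constant, every symbol of $B_k$ is produced many times.

**Lemma 5.** *Every $b\in B_k$ has a non-initial occurrence in $h^n(a)$ for some $a\in\mathrm{alph}(w_{k+n})$.*

*Proof.* Suppose not. Since $w_k=h^n(w_{k+n})$, every occurrence of $b$ in $w_k$ then begins the image of an occurrence of $a$ in $w_{k+n}$, where $a$ is the unique symbol with $\mathrm{first}(h^n(a))=b$.

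The $n+1$ symbols $\mathrm{first}(g^th^{n-t}(a))$, $0\le t\le n$, lie in $A_k$. So two of them coincide, say for $t<t'$. Put $d=t'-t$. The two strings concerned are the images of $h^d(a)$ and $g^d(a)$ under the marked morphism $g^th^{n-t'}$. Therefore $\mathrm{first}(h^d(a))=\mathrm{first}(g^d(a))$. Applying $h^{n-d}$ and using Lemma 4(2), we see that the symbol $c=\mathrm{first}(h^{n-d}(a))$ satisfies
$$\mathrm{first}(h^d(c))=\mathrm{first}(g^d(c))=b .$$

Thus each of $h^d$ and $g^d$ defines an order-preserving injection from the occurrences of $c$ in $w_{k+d}$ to the occurrences of $b$ in $w_k$. The first injection is onto, by our supposition. Hence the two finite sets have the same size, and the injections coincide. Take a non-initial occurrence of $b$, and let $x$ be the prefix of $w_{k+d}$ that precedes the corresponding $c$. Then $x$ is a nonempty proper prefix, and $g^d(x)=h^d(x)$.

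By (1), $g(x)$ and $h(x)$ are distinct prefixes of $w_{k+d-1}$. Suppose that $g(x)$ is the shorter one; the other case is symmetric. Applying $g^th^{d-1-t}$ shows that $g^{t+1}h^{d-1-t}(x)$ is a proper prefix of $g^th^{d-t}(x)$ for $0\le t<d$. So $g^d(x)$ is a proper prefix of $h^d(x)$, a contradiction. ∎

**Lemma 6.** *Let $j=n^3$, and suppose that $|B_{k+j}|=|B_k|$. Then for every $b\in B_k$ there is $a\in A_{k+j}$ with $|h^j(a)|_b>n$.*

*Proof.* For $k\le t<k+j$, the map $a\mapsto\mathrm{first}(h(a))$ is a bijection from $B_{t+1}$ to $B_t$. It also sends $\mathrm{first}(w_{t+1})$ to $\mathrm{first}(w_t)$, so it is a bijection from $\mathrm{alph}(w_{t+1})$ to $\mathrm{alph}(w_t)$. For $0\le m\le n^2$, put
$$C_m=\mathrm{alph}(w_{k+mn}),\qquad M_m=\sum_{a\in C_m}|h^{mn}(a)|_b .$$
Then $M_0=1$.

Let $m<n^2$. The number $M_{m+1}$ is the sum of $|h^{mn}(c)|_b$ over all occurrences of symbols $c$ in the strings $h^n(a)$, $a\in C_{m+1}$. The initial occurrences contribute exactly $M_m$. Moreover, some $b'\in B_{k+mn}$ satisfies $\mathrm{first}(h^{mn}(b'))=b$. By Lemma 5, $b'$ has a non-initial occurrence in one of these strings, which contributes at least $1$. Hence $M_{m+1}\ge M_m+1$.

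It follows that $M_{n^2}>n^2$. This sum has at most $n$ terms, so one of them exceeds $n$. ∎

We next show that the last symbol represents a string with a large period.

**Lemma 7.** *Let $r\ge1$ and $k\ge2nr+1$. If $|w_k|\ge2$, then $g^k(z_k)$ or $h^k(z_k)$ has length at least $2^r$.*

*Proof.* For $1\le t\le k$, the symbol $z_t$ is a proper suffix of $w_t$. By (1), one of $g(z_t),h(z_t)$ has length at least $2$. By symmetry, assume that $|g(z_t)|\ge2$ for at least $nr+1$ indices $t$, and call these indices *active*.

Put $y_t=g^t(z_t)\in\Sigma^+$. Since $g(z_t)$ ends with $z_{t-1}$, the lengths $|y_t|$ do not decrease. Among any $n+1$ active indices there are $t<t'$ with $\mathrm{first}(y_t)=\mathrm{first}(y_{t'})$. Write $g(z_{t'})=cxz_{t'-1}$, where $c$ is a symbol. Then
$$y_{t'}=g^{t'-1}(c)\,g^{t'-1}(x)\,y_{t'-1}.$$
Since $g^t$ is marked, $g^{t'-1-t}(c)$ begins with $z_t$. Hence $g^{t'-1}(c)$ begins with $y_t$, and
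$$|y_{t'}|\ge|y_t|+|y_{t'-1}|\ge2|y_t|.$$
So the length at least doubles from any active index to the $n$-th active index after it. This happens $r$ times in succession. ∎

**Lemma 8.** *A suffix of $w_0$ with period $p$ has length at most $4\ell^2p^2$.*

*Proof.* Let $y$ be the longest suffix of $w_0$ with period $p$, and suppose that $|y|>4\ell^2p^2$. Recall that $w_0=g(w_1)=h(w_1)$. Let $x_g$ be the longest suffix of $w_1$ with $|g(x_g)|\le|y|$, and define $x_h$ likewise. Then $|g(x_g)|$ and $|h(x_h)|$ both exceed $|y|-\ell$, and in particular $|x_g|\ge p$. By symmetry, assume that $|x_g|\ge|x_h|$.

Among the $p+1$ longest suffixes of $x_g$, there are two, $x$ and a shorter one $x'$, with $|g(x)|\equiv|g(x')|\pmod p$. Both images are suffixes of $y$, so $g(x')$ is a prefix of $g(x)$. By Lemma 1(1), $x'$ is a prefix of $x$. Therefore $x$ has period $|x|-|x'|\le p$, and we can write
$$x=x_0z^m,\qquad 1\le|z|\le p,\quad m\ge1,$$
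where $x_0$ is a proper suffix of $z$.

We claim that $|h(x)|\le|y|$. Otherwise $y$ is a proper suffix of $h(x)$, so it has the periods $p$ and $|h(z)|\le\ell p$. By the Fine–Wilf theorem, it has period $d=\gcd(p,|h(z)|)$. Its suffix $h(z)$ is then a power of a string of length $d$. As a suffix of $h(z)^{m+1}$, the string $h(x)$ has period $d$, and hence period $p$. This contradicts the choice of $y$.

Since $|x|\ge|x_g|-p\ge|x_h|-p$, we now have
$$|y|-\ell(p+1)<|g(x)|\le|y|,\qquad |y|-\ell(p+1)<|h(x)|\le|y| .$$
If $z\ne w_1$, then (1) gives
$$m\le m\,\bigl||g(z)|-|h(z)|\bigr|<\ell(p+1)+\ell|x_0|\le3\ell p .$$
If $z=w_1$, then $m=1<3\ell p$ as well. Thus $|x|<(m+1)p\le3\ell p^2$, and
$$|y|<\ell|x|+\ell(p+1)<3\ell^2p^2+2\ell p\le4\ell^2p^2,$$
a contradiction. ∎

Combining these lemmas gives the bound on which the algorithm rests.

**Lemma 9.** *Let $K=16n^4\lceil\log_2\ell\rceil$. Then $|w_K|=1$.*

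*Proof.* Put $j=n^3$ and $r=2(j+1)\lceil\log_2\ell\rceil+3$, so that $2^r>4\ell^{2j+2}$. We claim that
$$k\ge2nr+1\ \text{ and }\ B_k\ne\emptyset\quad\Longrightarrow\quad|B_{k+j}|<|B_k| .$$

Under these assumptions, $|w_k|\ge2$ and $z_k\in B_k$. By Lemma 7 and symmetry, we may assume that $|g^k(z_k)|\ge2^r$. This string is a suffix of $w_0$, so Lemma 8 gives
$$\mathrm{per}(g^k(z_k))>\ell^j\ge|h^j(c)|\qquad\text{for all }c\in A_j .$$
For every $a\in A_{k+j}$, the pair $(h^j(a),g^k(a))$ is a block of $g^k:A_k^*\to\Sigma^*$ and $h^j:A_j^*\to\Sigma^*$, by Lemma 4(4). Lemma 3 therefore shows that $z_k$ occurs at most $n$ times in $h^j(a)$. By Lemma 6, $|B_{k+j}|\ne|B_k|$, which proves the claim.

Since $|B_{2nr+1}|\le n$, the set $B_k$ is empty for all $k\ge2nr+1+nj$. Finally,
$$2nr+1+nj=4(n^4+n)\lceil\log_2\ell\rceil+6n+1+n^4\le K. \qquad ∎$$

## 5 Deciding the Marked PCP

The algorithm *MS* computes the minimal solutions as follows.

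```
Input:  marked morphisms g, h from Σ* to Δ*
Output: one SLP for each minimal solution of (g, h)
Procedure MS
begin
  A_0 := Σ;   K := 16 n^4 ⌈log_2 ℓ⌉;
  for k := 0 to K − 1 do
    A_{k+1} := ∅;
    for each a in A_k do
      if BLOCK(a) returns a pair (u, v) then
        add a new symbol c to A_{k+1};   h(c) := u;   g(c) := v
      fi
    od
  od;
  for each a in A_K with g(a) = h(a) do output an SLP for g^K(a) od
end
```

The function BLOCK$(a)$ starts from $(u,v)=(a,\varepsilon)$. While one of $g(u),h(v)$ is a proper prefix of the other, it extends the shorter side by the only possible symbol, as in the proof of Lemma 1(2). It returns $(u,v)$ as soon as $g(u)=h(v)$. It fails if the images are not prefix comparable, if no symbol fits, or if $|u|$ or $|v|$ exceeds $\ell$. By Lemmas 1 and 4(1), it returns the block whose first component begins with $a$ whenever that block exists, and fails otherwise.

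**Theorem 1.** *The marked PCP is decidable in polynomial time. For an instance with $n$ pairs and total length $\ell$, MS outputs SLP's for all minimal solutions in $O(n^5\ell^2\log\ell)$ operations on symbols. The minimal solutions begin with distinct symbols and have length $2^{O(n^4\log^2\ell)}$.*

*Proof.* A symbol $a\in A_K$ with $g(a)=h(a)$ is a minimal solution. By Lemma 4(5), so is $g^K(a)$. Conversely, every minimal solution in $\Sigma^+$ has this form by Lemma 9. Thus the instance has a solution iff MS produces an output. The assertions about first symbols and lengths hold because $g^K$ is marked and $|g^K(a)|\le\ell^K$.

A call of BLOCK appends $O(\ell)$ symbols, each with an image of length at most $\ell$. Comparing the images incrementally, it takes $O(\ell^2)$ operations. There are at most $nK$ calls. The SLP for $g^K(a)$ uses the symbols of $A_1,\dots,A_K$ as variables, with $c$ defined as $g(c)$, so it has size $O(nK\ell)$. ∎

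**Example 1.** The compressed output is necessary. Let $\Sigma=\{c_0,\dots,c_{2m+1}\}$ with $m\ge1$, let $e$ be a further symbol, and define $g,h$ as follows.

| $a$ | $g(a)$ | $h(a)$ |
|---|---|---|
| $c_0$ | $c_0$ | $c_0c_1$ |
| $c_i\ (1\le i\le m)$ | $c_i$ | $c_{i+1}c_{i+1}$ |
| $c_i\ (m<i\le2m)$ | $c_ic_i$ | $c_{i+1}$ |
| $c_{2m+1}$ | $c_{2m+1}e$ | $e$ |

Both morphisms are marked, and every solution begins with $c_0$. Hence the solution
$$c_0\,c_1c_2^2\cdots c_m^{2^{m-1}}\,c_{m+1}^{2^{m-1}}\cdots c_{2m}\,c_{2m+1}$$
is the only minimal one. Its length is $2^{m+1}=2^{n/2}$.

A homomorphism $g:F(\Sigma)\to F(\Delta)$ of free groups is an *immersion* if the reduced strings $g(a)$, $a\in\Sigma\cup\Sigma^{-1}$, are nonempty and begin with distinct symbols. The *equalizer* of $g$ and $h$ is the subgroup on which they agree. Its computability for immersions is due to [1].

**Corollary 1.** *A free basis of the equalizer of two immersions can be computed in polynomial time, with its elements given by SLP's. In particular, the PCP for immersions is decidable in polynomial time.*

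*Proof.* Regard $g$ and $h$ as marked morphisms on $(\Sigma\cup\Sigma^{-1})^*$. For symbols $a,b$, the string $g(a)g(b)$ is reduced unless $b=a^{-1}$, and the same holds for $h$. Hence a nonempty reduced string lies in the equalizer iff it is a solution.

Suppose that a solution $w$ is not reduced, and write $w=xaa^{-1}x'$ with $xa$ reduced. Both $g(xa)$ and $h(xa)$ are the longest reduced prefix of $g(w)=h(w)$, so $w$ is not minimal. Thus the minimal solutions are reduced, and they generate the equalizer.

The minimal solutions come in mutually inverse pairs, which can be recognized from their first and last symbols. Since their first symbols are distinct, a product of two of them has no cancellation unless they form such a pair. One member of each pair therefore gives a free basis. ∎

## 6 Intersecting SPDFST's

We consider *finite state transducers* (*FST*'s) $T=(Q,\Sigma,\Delta,\delta,q_0,F)$ with a finite set of transitions $\delta\subseteq Q\times\Sigma^+\times\Delta^+\times Q$. The *label* of a transition $(p,x,y,q)$ is $(x,y)$. The language $L(T)$ consists of the componentwise concatenations of the labels along paths from $q_0$ to $F$. Following [9], $T$ is an *SPDFST* if the following conditions hold.

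- Distinct transitions leaving the same state differ in $\mathrm{first}(x)$ and in $\mathrm{first}(y)$.
- Any two distinct transitions differ in at least one of these two symbols.

**Definition 3.** An FST is *marked* if any two distinct labels $(x,y)$ and $(x',y')$ of its transitions satisfy $\mathrm{first}(x)\ne\mathrm{first}(x')$ and $\mathrm{first}(y)\ne\mathrm{first}(y')$.

Every one-state SPDFST is marked. So is every SPDFST in which each of the two first symbols by itself identifies the transition. A marked FST may also use one label on many transitions, and may be nondeterministic.

**Theorem 2.** *Given marked FST's $T_1$ and $T_2$, one can construct in polynomial time a marked FST $T$, with labels given by SLP's, such that $L(T)=L(T_1)\cap L(T_2)$. In particular, it is decidable in polynomial time whether this intersection is empty, and whether it contains a pair other than $(\varepsilon,\varepsilon)$.*

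*Proof.* For $i=1,2$, regard the set $E_i$ of labels of $T_i$ as an alphabet. Then $T_i$ is a finite automaton accepting some $R_i\subseteq E_i^*$. The two components of the labels define marked morphisms $\alpha_i,\beta_i$ with
$$L(T_i)=\{(\alpha_i(u),\beta_i(u))\mid u\in R_i\}.$$

Let $C$ be the set of blocks of $(\alpha_1,\alpha_2)$, and let $\pi_i:C^*\to E_i^*$ map each block to its $i$-th component. By Lemmas 1 and 2, the $\pi_i$ are marked, have polynomial size, and can be computed as in BLOCK. Moreover, $\alpha_1(u)=\alpha_2(v)$ iff $(u,v)=(\pi_1(z),\pi_2(z))$ for some $z\in C^*$. For such a pair, $\beta_1(u)=\beta_2(v)$ iff $z$ is a possibly empty concatenation of minimal solutions of $(\beta_1\pi_1,\beta_2\pi_2)$. Theorem 1 provides SLP's for these minimal solutions; there are none if $C=\emptyset$.

The states of $T$ are the pairs of states of $T_1$ and $T_2$, with the initial and final states taken componentwise. For each minimal solution $z$, add a transition from $(p_1,p_2)$ to $(q_1,q_2)$ with label $(\alpha_1\pi_1(z),\beta_1\pi_1(z))$ whenever $\pi_i(z)$ leads from $p_i$ to $q_i$ in $T_i$ for both $i$. This condition is evaluated in polynomial time by multiplying Boolean transition matrices along the SLP.

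By the preceding equivalences, $L(T)=L(T_1)\cap L(T_2)$. The FST $T$ is marked because the minimal solutions begin with distinct symbols. Both decision questions are reachability questions in $T$. ∎

The requirement that first symbols be distinct throughout the transducer cannot be replaced by the corresponding requirement at each state. This follows from a standard type of register machine simulation.

**Theorem 3.** *It is undecidable whether two given SPDFST's accept a common pair.*

*Proof.* Consider programs with one register holding a positive integer. Besides a halting instruction, they have instructions of the following forms, where $d\in\{2,3\}$:

- multiply by $d$ and go to $p'$;
- if the register is divisible by $d$, divide by $d$ and go to $p'$, and otherwise go to $p''$.

It is undecidable whether such a program, started with value $1$, halts with value $1$. Indeed, the value $2^i3^j$ represents the counters of a two-counter machine, which may be assumed to empty them before halting [8].

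We build a graph whose edges carry pairs of strings over $\{a,\#\}$. It has a vertex for each instruction, an initial vertex, a final vertex, and the auxiliary vertices named below.

- An edge $(\#,\#a\#)$ leads from the initial vertex to the first instruction.
- A multiplication has a loop $(a,a^d)$ and an edge $(\#,\#)$ to $p'$.
- A division $p$ lies on a cycle $p=p_0,p_1,\dots,p_{d-1}$ of edges $(a,a)$. Edges $(\#,\#)$ lead from each $p_i$ with $i\ne0$ to $p''$, and from $p_0$ to a new vertex $\hat p$. The vertex $\hat p$ has a loop $(a^d,a)$ and an edge $(\#,\#)$ to $p'$.
- An edge $(a\#\#,\#)$ leads from the halting instruction to the final vertex.

Give every edge an input symbol of its own. Let $T_1$ output the first components of the pairs, and let $T_2$ output the second components. Both are SPDFST's. They accept a common pair iff their outputs agree along some path from the initial to the final vertex.

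Between its first and last edges, such a path splits into passes, each ending with an edge $(\#,\#)$. If the $t$-th of its $m$ passes carries $(a^{r_t}\#,a^{s_t}\#)$, then the two outputs are
$$\#a^{r_1}\#\cdots a^{r_m}\#a\#\#\qquad\text{and}\qquad\#a\#a^{s_1}\#\cdots a^{s_m}\#\# .$$
They agree iff $(r_1,\dots,r_m,1)=(1,s_1,\dots,s_m)$. Each pass multiplies, tests or divides the value $r_t$ as its instruction prescribes, and leaves the value $s_t$. Hence the outputs agree exactly when the path follows the computation from the value $1$ to a halt with the value $1$. ∎
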